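\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vep}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\est}{\widehat{\boldsymbol{\theta}}_n}
\newcommand{\rpe}{\widetilde{\boldsymbol{\theta}}_n}

\begin{document}

\title{{\bf A Short Proof of the Exact Sample Size Theorems for Discrete Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Chen and Chen: when the mean of an
integer-valued random variable is estimated within a given margin, a unimodality assumption forces
the least coverage probability over a parameter interval to occur in an explicit finite set. We
round the two ends of the coverage event outward to integers and apply unimodality once. The proof
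takes no limits and does not partition the parameter interval, and it shows that the continuity
assumption of the theorem can be dropped. The same argument handles relative error, mixed error and
the range-preserving estimator.
\end{abstract}

\section{Introduction}

Let $X$ be a random variable with integer values whose distribution is determined by its mean
$\theta\in\Theta\subseteq[0,\infty)$. From independent copies $X_1,\dots,X_n$ of $X$, one forms
\[
Y_n=\sum_{i=1}^n X_i,\qquad \est=\frac{Y_n}{n}.
\]
Suppose that $\theta$ is known to lie in $[a,b]\subseteq\Theta$, where $a<b$. To choose the sample
size, one has to answer the following question:

\bigskip
{\it At which values of $\theta$ must the accuracy of $\est$ be checked in order to guarantee it on
the whole of $[a,b]$?}
\bigskip

Write $\Pr\{E\mid\theta\}$ for the probability of an event $E$ when the parameter equals $\theta$.
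Chen and Chen \cite{CC} showed that finitely many values suffice if $\Pr\{Y_n\in\mathscr I\mid\theta\}$
is continuous and unimodal on $\Theta$ for each interval $\mathscr I$. We shall reach their
conclusion more simply, assuming only the following.

\begin{description}
\item[(U)] {\it For each interval $\mathscr I$, bounded or not, the function
$t\mapsto\Pr\{Y_n\in\mathscr I\mid t\}$ is unimodal on $[a,b]$.}
\end{description}

As in \cite{CC}, we call $f$ unimodal if it is non-decreasing up to some point $t^*$ and
non-increasing from $t^*$ on. This property passes to closed subintervals, so the assumption of
\cite{CC} implies (U). A unimodal function satisfies
\begin{equation}\label{uni}
f(\theta)\ge\min\{f(u),f(v)\}\qquad\text{for } u\le\theta\le v,
\end{equation}
because $f(\theta)\ge f(u)$ if $\theta\le t^*$ and $f(\theta)\ge f(v)$ if $\theta\ge t^*$.

Section 2 contains the main theorem, which concerns absolute error, and compares our proof with the
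earlier ones. Sections 3 and 4 treat relative and mixed error, Section 5 treats the range-preserving
estimator, and Section 6 concludes. All proofs are in the appendices, and none relies on a cited
result. Theorems 1--6 are numbered as in \cite{CC}. The two mixed error statements of \cite{CC} and
its counts for the range-preserving estimator need corrections, which we point out where they arise.

The results of \cite{CC} extend work of Chen on binomial and Poisson parameters
\cite{ChenBin,ChenPoi} and of Gamrot on the range-preserving estimator \cite{Gamrot}. For general
random intervals, the reduction of worst-case coverage to the interval endpoints is due to Wang
\cite{Wang07,Wang09} and Chen \cite{ChenRI}. Describing coverage through the probabilities of fixed
ranges of $Y_n$ is a familiar device; see, e.g., \cite{SD}. Property (\ref{uni}), known as
quasiconcavity, is also used in \cite[Lemma 2.2]{Push} to reduce a coverage condition to a grid.

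Our notation is the following. The symbols $\Z$ and $\R$ stand for the integers and the real
numbers, $\lfloor x\rfloor$ and $\lceil x\rceil$ for $x$ rounded down and up, and $x^+$ for
$\max\{x,0\}$. An interval $(u,v)$ with $u\ge v$ is empty and has length zero. A set written with
$\pm$ includes both choices of sign.

\section{Control of Absolute Error}

Given a margin $\vep>0$ and a confidence parameter $\delta\in(0,1)$, one seeks the least $n$ for
which the coverage probability
\[
C(\theta)=\Pr\{|\est-\theta|<\vep\mid\theta\}
\]
exceeds $1-\delta$ everywhere on $[a,b]$. For each $n$, the next theorem turns this requirement into
a finite test. It is Theorem 1 of \cite{CC} with the continuity assumption removed.

\begin{theorem}\label{abs}
Let $\vep>0$, and suppose that {\rm (U)} holds. Then $C$ takes its least value over $[a,b]$ at a
point of
\[
S=\{a,b\}\cup\Big\{\frac kn\pm\vep\in(a,b):k\in\Z\Big\},
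\]
and $S$ has fewer than $2n(b-a)+4$ points.
\end{theorem}

The proof is in Appendix \ref{appA}. For a given $\theta$, rounding produces two points $u\le\theta\le v$ of
$S$ and a unimodal function $f$ such that $f\ge C$ on $[u,v]$, with equality at $\theta$.
Inequality (\ref{uni}) then finishes the proof.

In \cite{CC}, the theorem is obtained from five lemmas, which locate the jumps of $C$ and study its
one-sided limits. The shortest earlier proof known to us, and the closest to ours, is that of the
first assertion of \cite[Theorem 7]{ChenRI}, applied to the random interval
$(\est-\vep,\est+\vep)$. It has four steps:
\begin{enumerate}
\item[(i)] cut $[a,b]$ at the points of $S$, and prove that the coverage event is constant on each
open piece;
\item[(ii)] apply unimodality on a slightly smaller closed interval;
\item[(iii)] pass to the ends of the piece by continuity;
\item[(iv)] compare the limits with the coverage at the ends, by an inclusion of events.
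\end{enumerate}
We keep the ideas of steps (ii) and (iv), and dispense with steps (i) and (iii). Step (i) is
unnecessary because $f$ has to equal $C$ only at the single point $\theta$; indeed, $C$ may jump
inside $(u,v)$. Step (iii) is unnecessary because unimodality is applied to $f$ on the closed
interval $[u,v]$ itself.

\section{Control of Relative Error}

When the margin is proportional to the parameter, the coverage event becomes
$\{|\est-\theta|<\vep\theta\}$. The corresponding result of \cite{CC} also holds without continuity.

\begin{theorem}\label{rel}
Let $0<\vep<1$ and $a>0$, and suppose that {\rm (U)} holds. Then
$\Pr\{|\est-\theta|<\vep\theta\mid\theta\}$ takes its least value over $[a,b]$ at a point of
\[
\{a,b\}\cup\Big\{\frac{k}{n(1\pm\vep)}\in(a,b):k\in\Z\Big\},
\]
a set with fewer than $2n(b-a)+4$ points.
\end{theorem}

The proof is in Appendix \ref{appB}.

\section{Control of Mixed Error}

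Under the mixed criterion, an estimate is acceptable if its absolute error is below $\vep_a$ or its
relative error is below $\vep_r$. The margin is thus $\max\{\vep_a,\vep_r\theta\}$, and it changes
form at
\[
c=\frac{\vep_a}{\vep_r}.
\]

\begin{theorem}\label{mix}
Let $\vep_a>0$, $0<\vep_r<1$ and $a<c<b$, and suppose that {\rm (U)} holds. Then
$\Pr\{|\est-\theta|<\max\{\vep_a,\vep_r\theta\}\mid\theta\}$ takes its least value over $[a,b]$ at a
point of
\[
\{a,b\}\cup\Big\{\frac kn\pm\vep_a\in(a,c]:k\in\Z\Big\}
\cup\Big\{\frac{k}{n(1\pm\vep_r)}\in(c,b):k\in\Z\Big\},
\]
a set with fewer than $2n(b-a)+4$ points.
\end{theorem}

This is also proved in Appendix \ref{appB}. In Theorem 3 of \cite{CC}, the points $\frac kn-\vep_a$
are taken from $(c,b)$ and the points $\frac{k}{n(1+\vep_r)}$ from $(a,c)$. The two ranges have
evidently been interchanged by a slip, and Appendix \ref{appD} shows that the set printed there can
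miss the minimum.

\section{Error Control for the Range-Preserving Estimator}

Since $\theta$ lies in $[a,b]$, it is natural to replace $\est$ by the range-preserving estimator
\[
\rpe=\min\{b,\max\{a,\est\}\}.
\]
Its sample size problem was treated by Gamrot \cite{Gamrot} for a binomial parameter, and in general
in \cite{CC}. The proofs in \cite{CC} distinguish three cases for absolute error and five for relative
error. Our argument needs no cases: we round outward to the set
\[
W=\{a,b\}\cup\Big\{\frac kn\in(a,b):k\in\Z\Big\},
\]
which contains all values of $\rpe$. For absolute error, this gives the following.

\begin{theorem}\label{rabs}
Let $\vep>0$, and suppose that {\rm (U)} holds. Then $\Pr\{|\rpe-\theta|<\vep\mid\theta\}$ takes its
least value over $[a,b]$ at a point of $A\cap[a,b]$, where
\begin{align*}
A=\{a,b,a+\vep,b-\vep\}
&\cup\Big\{\frac kn-\vep\in(a,b-\vep):k\in\Z\Big\}\\
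&\cup\Big\{\frac kn+\vep\in(a+\vep,b):k\in\Z\Big\}.
\end{align*}
The set $A$ has fewer than $2n(b-a-\vep)^++6$ points.
\end{theorem}

For relative error, the result takes the following form.

\begin{theorem}\label{rrel}
Let $0<\vep<1$ and $a>0$, and suppose that {\rm (U)} holds. Then
$\Pr\{|\rpe-\theta|<\vep\theta\mid\theta\}$ takes its least value over $[a,b]$ at a point of
$A\cap[a,b]$, where
\begin{align*}
A=\Big\{a,b,\frac{a}{1-\vep},\frac{b}{1+\vep}\Big\}
&\cup\Big\{\frac{k}{n(1+\vep)}\in\Big(a,\frac{b}{1+\vep}\Big):k\in\Z\Big\}\\
&\cup\Big\{\frac{k}{n(1-\vep)}\in\Big(\frac{a}{1-\vep},b\Big):k\in\Z\Big\}.
\end{align*}
The set $A$ has fewer than $n(b-a-\vep a)^++n(b-a-\vep b)^++6$ points.
\end{theorem}

Both sets are those of \cite{CC}. The counts agree with \cite{CC} when $\vep\le b-a$ and
$\vep b\le b-a$, respectively. They are stated there without the positive parts, and can then be
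negative: for $a=\frac25$, $b=\frac7{10}$, $\vep=\frac45$ and $n=25$, they would be $-19$ and $-1$.

It remains to treat the mixed criterion.

\begin{theorem}\label{rmix}
Let $\vep_a>0$, $0<\vep_r<1$ and $a<c<b$, and suppose that {\rm (U)} holds. Then
$\Pr\{|\rpe-\theta|<\max\{\vep_a,\vep_r\theta\}\mid\theta\}$ takes its least value over $[a,b]$ at a
point of
\[
\{a,b\}\cup\{x\pm\vep_a\in(a,c]:x\in W\}\cup\Big\{\frac{x}{1\pm\vep_r}\in(c,b):x\in W\Big\},
\]
a set with fewer than $n(b-a-\vep_a)^++n(b-a-\vep_r b)^++6$ points.
\end{theorem}

Theorems \ref{rabs}--\ref{rmix} are proved together in Appendix \ref{appC}. Theorem 6 of \cite{CC}
lists a different set, found by using Theorems 4 and 5 on $[a,c]$ and $[c,b]$ separately. That step
truncates the estimator at $c$, and so replaces $\rpe$ by other estimators. Appendix \ref{appD}
shows that the resulting set can miss the minimum.

\section{Conclusion}

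We have derived the finite reduction behind the exact sample size method from one rounding step and
one use of unimodality. The argument is the same for all three error criteria and both estimators,
and it does not require the distribution to depend continuously on the parameter.

\appendix

\section{Proof of Theorem \ref{abs}}\label{appA}

Fix $\theta\in[a,b]$. Put $k=\lfloor n(\theta-\vep)\rfloor$, $l=\lceil n(\theta+\vep)\rceil$ and
\[
f(t)=\Pr\{k<Y_n<l\mid t\},\qquad
u=\max\Big\{a,\frac kn+\vep\Big\},\qquad
v=\min\Big\{b,\frac ln-\vep\Big\}.
\]
Then $a\le u\le\theta\le v\le b$, and so $u,v\in S$. Recall that
\[
C(t)=\Pr\{n(t-\vep)<Y_n<n(t+\vep)\mid t\}.
\]
Since $Y_n$ is an integer, $C(\theta)=f(\theta)$. For $t\in[u,v]$ we have $k\le n(t-\vep)$ and
$n(t+\vep)\le l$, so $C(t)\le f(t)$. By (U) and (\ref{uni}),
\begin{equation}\label{chain}
C(\theta)=f(\theta)\ge\min\{f(u),f(v)\}\ge\min\{C(u),C(v)\}.
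\end{equation}

An open interval of length $x$ contains fewer than $x+1$ integers. Each sign in the definition of
$S$ therefore contributes fewer than $n(b-a)+1$ points, and $|S|<2n(b-a)+4$. In particular $C$ has a
least value on $S$, and by (\ref{chain}) this is its least value on $[a,b]$. \qed

\section{Proof of Theorems \ref{rel} and \ref{mix}}\label{appB}

We first restate the argument of Appendix \ref{appA} in a form that serves all the remaining
theorems.

\begin{lemma}\label{round}
Suppose that {\rm (U)} holds. Let $T$ be a non-decreasing function of $Y_n$, with values in a set
$V\subseteq\R$ that has finitely many points in each bounded interval. Let $g$ and $h$ be increasing
bijections of $\R$. Then $C(t)=\Pr\{g(t)<T<h(t)\mid t\}$ takes its least value over $[a,b]$ at a
point of the finite set
\begin{equation}\label{set}
S=\{a,b\}\cup\{t\in(a,b):g(t)\in V\text{ or }h(t)\in V\}.
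\end{equation}
\end{lemma}

\begin{proof}
The set $S$ is finite because $g$ and $h$ are injective and bounded on $[a,b]$. Fix
$\theta\in[a,b]$. Let $p$ be the largest point of $V\cup\{g(a)\}$ with $p\le g(\theta)$, and let $q$
be the smallest point of $V\cup\{h(b)\}$ with $q\ge h(\theta)$. Put
\[
f(t)=\Pr\{p<T<q\mid t\},\qquad u=g^{-1}(p),\qquad v=h^{-1}(q).
\]
Then $a\le u\le\theta\le v\le b$ and $u,v\in S$. No point of $V$ lies in $(p,g(\theta)]$ or in
$[h(\theta),q)$, so $C(\theta)=f(\theta)$. For $t\in[u,v]$ we have $p\le g(t)$ and $h(t)\le q$, so
$C(t)\le f(t)$. As $T$ is monotone in $Y_n$, the event $\{p<T<q\}$ has the form
$\{Y_n\in\mathscr I\}$ for an interval $\mathscr I$, so $f$ is unimodal. Hence (\ref{chain}) holds
again.
\end{proof}

From now on, $m(t)$ denotes the margin $\vep$, $\vep t$ or $\max\{\vep_a,\vep_r t\}$ of the theorem
in question, and
\[
g(t)=t-m(t),\qquad h(t)=t+m(t).
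\]
Each of these functions is continuous and consists of one or two linear pieces of positive slope, so
it is an increasing bijection of $\R$. Moreover, $|T-t|<m(t)$ is equivalent to $g(t)<T<h(t)$.

Apply Lemma \ref{round} with $T=\est$ and $V=\{k/n:k\in\Z\}$. Solving $t\pm m(t)=k/n$ shows that
(\ref{set}) is the set displayed in Theorem \ref{rel} or \ref{mix}. Its points other than $a$ and $b$
arise from the integers in $(ng(a),ng(b))$ and in $(nh(a),nh(b))$. Since $g(t)+h(t)=2t$,
\[
|S|<2+\big[ng(b)-ng(a)+1\big]+\big[nh(b)-nh(a)+1\big]=2n(b-a)+4.
\]
Both theorems follow. \qed

\section{Proof of Theorems \ref{rabs}, \ref{rrel} and \ref{rmix}}\label{appC}

Apply Lemma \ref{round} with $T=\rpe$ and $V=W$. For $t\in(a,b)$ we have $g(t)<g(b)<b$ and
$h(t)>h(a)>a$. Hence the set $S$ of (\ref{set}) is contained in
\begin{align*}
A=\{a,b,g^{-1}(a),h^{-1}(b)\}
&\cup\Big\{h^{-1}\Big(\frac kn\Big):h(a)<\frac kn<b,\ k\in\Z\Big\}\\
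&\cup\Big\{g^{-1}\Big(\frac kn\Big):a<\frac kn<g(b),\ k\in\Z\Big\}.
\end{align*}
Counting the integers in $(nh(a),nb)$ and in $(na,ng(b))$ gives
\[
|S|\le|A|<n\big(b-a-m(a)\big)^++n\big(b-a-m(b)\big)^++6.
\]
For $m(t)=\vep$ and $m(t)=\vep t$, the set $A$ is that of Theorem \ref{rabs} and Theorem \ref{rrel},
respectively. For $m(t)=\max\{\vep_a,\vep_r t\}$, the set $S$ is that of Theorem \ref{rmix}, and
$m(a)=\vep_a$, $m(b)=\vep_r b$. \qed

\section{An Example for the Mixed Criterion}\label{appD}

This appendix is not used in the proofs. It shows why Theorems \ref{mix} and \ref{rmix} must differ
from the statements in \cite{CC}. Let $X$ be a Bernoulli variable, and take
\[
n=2,\qquad a=\tfrac25,\qquad b=\tfrac7{10},\qquad \vep_a=\tfrac14,\qquad \vep_r=\tfrac12,
\qquad\text{so that } c=\tfrac12.
\]
The nonconstant interval probabilities of $Y_2$ are $(1-\theta)^2$, $2\theta(1-\theta)$, $\theta^2$,
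$1-\theta^2$ and $1-(1-\theta)^2$, all continuous and unimodal. For these data, Theorems 3 and 6 of
\cite{CC} both place the minimum in $\{\frac25,\frac12,\frac7{10}\}$. Throughout $[a,b]$ we have
$0<g(\theta)<\frac25$ and $h(\theta)>\frac12$.

The estimator $\est$ takes the values $0,\frac12,1$. The first is never within the margin, the
second always is, and the third is exactly when $\theta>\frac23$. The coverage probability is thus
$2\theta(1-\theta)$ for $\theta\le\frac23$ and $1-(1-\theta)^2$ otherwise. At the three listed points
it equals $\frac{12}{25},\frac12,\frac{91}{100}$, while at $\theta=\frac23$ it has the smaller value
$\frac49$.

The estimator $\rpe$ takes the values $\frac25,\frac12,\frac7{10}$. The first two are always within
the margin, and the third is exactly when $\theta>\frac9{20}$. The coverage probability is thus
$1-\theta^2$ for $\theta\le\frac9{20}$ and $1$ otherwise. At the three listed points it equals
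$\frac{21}{25},1,1$, while at $\theta=\frac9{20}$ it has the smaller value $\frac{319}{400}$.

\begin{thebibliography}{9}

\bibitem{ChenBin} X. Chen, ``Exact computation of minimum sample size for estimation of binomial
parameters,'' arXiv:0707.2113, 2007.

\bibitem{ChenPoi} X. Chen, ``Exact computation of minimum sample size for estimation of Poisson
parameters,'' arXiv:0707.2116, 2007.

\bibitem{ChenRI} X. Chen, ``Coverage probability of random intervals,'' arXiv:0707.2814, 2007.

\bibitem{CC} X. Chen and Z. Chen, ``Exact sample size methods for estimating parameters of discrete
distributions,'' arXiv:1211.1912, November 2012.

\bibitem{Gamrot} W. Gamrot, ``On exact computation of minimum sample size for restricted estimation
of a binomial parameter,'' {\it Journal of Statistical Planning and Inference}, vol.~143, 2013.
(Our description of this work follows \cite{CC}.)

\bibitem{SD} M. F. Schilling and J. A. Doi, ``A coverage probability approach to finding an optimal
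binomial confidence procedure,'' {\it The American Statistician}, vol.~68, 2014.

\bibitem{Wang07} H. Wang, ``Exact confidence coefficients of confidence intervals for a binomial
proportion,'' {\it Statistica Sinica}, vol.~17, pp.~361--368, 2007.

\bibitem{Wang09} H. Wang, ``Exact average coverage probabilities and confidence coefficients of
confidence intervals for discrete distributions,'' {\it Statistics and Computing}, vol.~19,
pp.~139--148, 2009.

\bibitem{Push} ``Shortest fixed-width confidence intervals for a bounded parameter: The Push
algorithm,'' arXiv:2511.13694, 2025.

\end{thebibliography}

\end{document}
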